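\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\SRM}{\texttt{SRM-ALG}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}:}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Simple Regret Bound for\\ Causal Bandits with Unobserved Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the search for the best atomic intervention in a causal Bayesian network with a known semi-Markovian graph and $N$ intervenable nodes. Maiti, Nair and Sinha showed that their algorithm \SRM\ has expected simple regret $O(\sqrt{(m/T)\log(NT/m)})$ after $T$ rounds, where $m$ measures how many interventions are hard to evaluate by observation. Their proof rests on an external theorem on learning interventional distributions. We give a short proof for the same algorithm whose only outside ingredients are the inequalities of Hoeffding and Chernoff. The main observation is that the test by which the algorithm decides not to play an arm already guarantees many samples behind every conditional probability needed to evaluate that arm. The proof also gives more, namely the bound $30\sqrt{(m/T)\ln(9N)}$. Its constant does not depend on the graph, and its logarithm does not depend on $T$.
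\end{abstract}

\section{Introduction}

A Causal Bayesian Network (CBN) \cite{Pearl} describes how a system of random variables behaves, both on its own and when some variables are set from outside. An intervention that sets one variable is called \emph{atomic}. In the \emph{causal bandit} problem of \citet{LLR}, a learner who knows the graph of the CBN, but not its probabilities, has $T$ experiments in which to find an intervention that makes a reward $Y$ large. One passive observation can be informative about many interventions, so the learner need not try them all.

As an example, suppose that a shop wants to know whether showing a banner ($X$) leads to a purchase ($Y$). The banner acts only through a visit to the product page ($M$), while an unrecorded trait of the customer influences both $X$ and $Y$. Because of this unobserved confounder, conditioning on $X=x$ gives the wrong answer. The front-door formula \cite{Pearl} shows how to simulate the intervention all the same: draw $x'$ from the law of $X$, then $M$ given $X=x$, then $Y$ given $M$ and $X=x'$. If all eight values of $(X,M,Y)$ occur often in the shop's records, then each of the three draws can be imitated accurately, and so can their outcome. In this work we show that this reasoning suffices for general graphs.

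\subsection{Our Contributions}

We reprove the main theorem of \citet[Theorem 3.1]{MNS}, which bounds the expected simple regret of \SRM\ by $O(\sqrt{(m/T)\log(NT/m)})$. The algorithm, its estimator, the assumptions and the parameter $m$ are theirs, and are recalled in Sec.~\ref{sec:model}, Sec.~\ref{sec:regret} and Appendix~\ref{app:estimator}.

\head{A Simpler Proof} The central step in \cite{MNS} is the accuracy of the estimates computed from observations. It is imported from \citet{BGKMV}, whose theorem comes from learning a whole interventional distribution in total variation distance. That theorem is stated in terms of true probabilities, while the algorithm acts on empirical ones, so a two-sided comparison and a case analysis are also needed. We work with the observed counts throughout. The learning theorem is replaced by Hoeffding's inequality for single table entries and a geometric series (Lemma~\ref{lem:estimate}), and only a one-sided comparison remains (Lemma~\ref{lem:m}). We prove the identification formula as well (Lemma~\ref{lem:identify}), so no result from causal inference is assumed.

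\head{A Sharper Bound} For in-degree $d$ and c-components of size $k$, the constant obtained in \cite{MNS} is exponential in $k^2(d+1)^2$. Their proof also requires $T$ to exceed a threshold that grows as the smallest positive $q_i$ (see Sec.~\ref{sec:model}) tends to zero. Theorem~\ref{thm:main} has constant $30$ for every graph, needs only a horizon linear in $m$, and has no $T$ inside the logarithm.

\subsection{Related Work}

The plan of observing first and then playing the rarely observed arms is due to \citet{LLR}, who treated parallel graphs. Our outer argument follows theirs, including the use of a multiplicative Chernoff bound to control the estimate of $m$. \citet{NPS} extended the plan to graphs without backdoor paths, and \citet{MNS} to the present setting. \citet{JEK} allow unequal costs, keep a test of the same form, and report oversights in proofs in \cite{NPS,MNS}. We use no lemma from these papers. \citet{XC} analyze plug-in estimates under a condition that, for atomic interventions, asks for a backdoor adjustment set; the example above has none. \citet{SMSB} also apply Hoeffding's inequality to each entry of a conditional probability table, but they collect their samples by non-atomic interventions, and their bound does not involve $m$.

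Lemma~\ref{lem:identify} is the formula of \citet{TP}, in the sequential form used in \cite{BGKMV}. In proving it we keep track of the value that the intervened node would have taken, as in the single-world graphs of \citet{RR}. The coupling in Lemma~\ref{lem:estimate} is standard, and is familiar in reinforcement learning from the simulation lemma \cite{KS}.

\section{Model and Preliminaries}\label{sec:model}

\noindent\textbf{Causal Bayesian Network}: A CBN $\mathcal{C}=(\mathcal{G},\PP)$ consists of a directed acyclic graph and, for each node, a conditional law given its parents. Equivalently, each node is a function of its parents and of its own random \emph{seed*}, the seeds being independent. The intervention $do(X=x)$ replaces the function at $X$ by the constant $x$. Each node is either hidden or observable. Observable nodes take values in $\{0,1\}$, and $\mathbf{Pa}(V)$ is the set of observable parents of $V$.

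\head{Causal Bandits} Among the observable nodes are the intervenable nodes $X_1,\dots,X_N$ and a separate reward node $Y$. The arms are $a_0=do()$ and $a_{i,x}=do(X_i=x)$ for $i\in[N]$ and $x\in\{0,1\}$. Playing an arm $a$ reveals a fresh sample of the observable nodes under that intervention, and $\mu_a$ denotes the mean of $Y$ in it. We abbreviate these means to $\mu_0$ and $\mu_{i,x}$. The learner knows $\mathcal{G}$ but not $\PP$.

\head{Simple Regret} If an algorithm returns the arm $a_T$ after $T$ rounds, its expected simple regret is $r(T)=\EE[\max_a\mu_a-\mu_{a_T}]$. We take $T$ even (otherwise one round is left unused) and write $n=T/2$.

\head{Model Assumptions} Join two observable nodes by a bi-directed edge when they share a hidden parent. The connected components formed by these edges are the \emph{c-components}, and $S_i$ denotes the one containing $X_i$. As in \cite{MNS}, we assume the following.
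\begin{enumerate}
\item (Semi-Markovian) Every hidden node has no parents and at most two children.
\item (Identifiability) For each $i$, no child of $X_i$ lies in $S_i$.
\end{enumerate}

\noindent\textbf{Preliminaries}: For $i\in[N]$ let
\[
\bW_i=S_i\cup\bigcup_{V\in S_i}\mathbf{Pa}(V),\qquad k_i=|S_i|,\qquad w_i=|\bW_i|,\qquad q_i=\min_{\bw}\PP(\bW_i=\bw).
\]
The minimum is over all $2^{w_i}$ assignments, so $q_i\le 2^{-w_i}\le 2^{-k_i}$. The parameter of the instance is
\[
m=m(\mathcal{C})=\min\{\tau\in[2,2N]:|I_\tau|\le\tau\},\qquad\text{where } I_\tau=\{i:q_i^{k_i}<1/\tau\}.
\]

\section{Simple Regret for General Graphs}\label{sec:regret}

In this section we recall \SRM\ and state its regret bound.

\begin{algorithm}[ht]
\caption{\SRM\ of \citet{MNS}}
\begin{algorithmic}[1]
\State Play $a_0$ for $n$ rounds, and let $\widehat\mu_0$ be the average reward.
\State From these observations compute every $\widehat\mu_{i,x}$, as in Appendix~\ref{app:estimator}.
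\State Let $\widehat q_i$ be the smallest empirical frequency of an assignment to $\bW_i$.
\State Define $\widehat m$ as $m$ was defined, with $\widehat q_i$ for $q_i$. Let $\mathcal{Q}=\{a_{i,x}:\widehat q_i^{\,k_i}<1/\widehat m\}$.
\State Play each $a\in\mathcal{Q}$ for $\lfloor n/|\mathcal{Q}|\rfloor$ rounds. If this number is positive, reset $\widehat\mu_a$ to the average reward.
\State Return an arm $a_T$ that maximizes $\widehat\mu_a$.
\end{algorithmic}
\end{algorithm}

\emph{Steps 1--2}: The estimate $\widehat\mu_{i,x}$ comes from a simulation like the one in the introduction. The nodes of $\bW_i\cup\{Y\}$ are drawn one at a time from estimated conditional probability tables. The procedure has a cutoff $t\ge1$: certain table entries are set to $1/2$ if they rest on fewer than $t$ observations. The value of $t$ is left open in \cite{MNS}, and we allow any value.

\emph{Steps 3--6}: By construction $|\mathcal{Q}|\le2\widehat m$, so each arm in $\mathcal{Q}$ is played at least about $n/(2\widehat m)$ times. If $a_{i,x}\notin\mathcal{Q}$, then every assignment to $\bW_i$ was observed at least $n/\widehat m$ times. Up to the moment when $Y$ is drawn, the simulation conditions only on nodes of $\bW_i$, so every table entry that matters rests on at least that many observations. Moreover, the guaranteed count doubles for each node of $\bW_i$ not yet drawn. The errors therefore form a geometric series, and the size of $\bW_i$ drops out. The proof of the following theorem, in Appendix~\ref{app:proof}, makes this precise.

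\begin{theorem}\label{thm:main}
For every CBN as in Sec.~\ref{sec:model} and every $T\ge4tm$, the expected simple regret of \SRM\ satisfies
\[
r(T)\le30\sqrt{\frac mT\ln(9N)}.
\]
In particular, $r(T)=O\Big(\sqrt{\frac mT\log\frac{NT}{m}}\Big)$.
\end{theorem}

The second statement is Theorem 3.1 of \cite{MNS}. It follows with constant $30$ once $T\ge\max\{9,4t\}\,m$, since then $9N\le NT/m$. For $2m\le T<\max\{9,4t\}\,m$ it follows from $r(T)\le1$, with a constant depending only on $t$.

\section{Conclusion}

We derived the simple regret bound for \SRM\ from the counts that the algorithm itself checks. The proof uses the exponents $k_i$ in the definitions of $m$, $\widehat m$ and $\mathcal{Q}$ only through $1\le k_i\le w_i$. Hence Theorem~\ref{thm:main} remains true if all these exponents are replaced by $1$, and this change never increases $m$. It would be interesting to know whether $q_i$ can in turn be replaced by a quantity that ignores assignments with little influence on the reward.

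\appendix

\section{Preliminary Lemmas}

The following two inequalities are the only results that we use without proof. In both, $\overline B$ is the average of $s$ independent Bernoulli variables of mean $p$.

\begin{lemma}[Hoeffding's inequality \cite{Hoeffding}]\label{lem:hoeffding}
For $L>0$, $\PP\big(|\overline B-p|>\sqrt{L/(2s)}\big)\le2e^{-L}$.
\end{lemma}

\begin{lemma}[Chernoff bound {\cite[Theorem 4.5]{MU}}]\label{lem:chernoff}
For $0<\eta<1$, $\PP\big(\overline B<(1-\eta)p\big)\le e^{-\eta^2sp/2}$.
\end{lemma}

\section{Estimation of Reward from Observation}\label{app:estimator}

Here we describe Step 2 of \SRM, which is given by Algorithms 3--5 of \cite{MNS} and originates in \cite{BGKMV}. Fix $i$, write $X,S,\bW,w$ for $X_i,S_i,\bW_i,w_i$, and let $\bR=\bW\cup\{Y\}$.

\head{Step 1 (Projection)} Call a directed path in $\mathcal{G}$ \emph{outer} if none of its interior nodes lies in $\bR$. Define a graph $\mathcal{H}$ on $\bR$ as follows. It has an edge $V\to V'$ if there is an outer path from $V$ to $V'$, and an edge $V\leftrightarrow V'$ if some node outside $\bR$ has outer paths to both. List $\bR$ in a topological order of $\mathcal{H}$. Nodes after $Y$ have no effect on the simulated value of $Y$, so we stop the list there and write it as $V_1,\dots,V_\ell$. Thus
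\begin{equation}\label{eq:prefix}
V_1,\dots,V_{\ell-1}\in\bW,\qquad V_\ell=Y,\qquad\ell\le w+1.
\end{equation}
Let $C_j$ be the c-component of $V_j$ in the subgraph of $\mathcal{H}$ induced by $V_1,\dots,V_j$. The set $\bZ_j$ of \emph{effective parents} of $V_j$ consists of the nodes of $C_j$ and their parents in $\mathcal{H}$, with $V_j$ removed. (Our proofs apply equally to any larger subset of $\{V_1,\dots,V_{j-1}\}$.)

\head{Step 2 (Tables)} Suppose that $n_{j,\bz}$ of the $n$ observations have $\bZ_j=\bz$, and that $s_{j,\bz}$ of those have $V_j=1$. The entry $\theta_j(\bz)=\PP(V_j=1\mid\bZ_j=\bz)$ is estimated by
\[
\widehat\theta_j(\bz)=\frac{s_{j,\bz}+1}{n_{j,\bz}+2},
\]
except that $\widehat\theta_j(\bz)=1/2$ if $V_j\notin S$ and $n_{j,\bz}<t$.

\head{Step 3 (Simulation)} For an assignment $\bv$, let $\bv^x$ be $\bv$ with the coordinate of $X$, if there is one, overwritten by $x$. For $j=1,\dots,\ell$, draw a bit $v_j$ with mean
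\[
\widehat\theta_j(\bv_{\bZ_j})\quad\text{if }V_j\in S,\qquad\qquad\widehat\theta_j(\bv^x_{\bZ_j})\quad\text{if }V_j\notin S,
\]
and output $v_\ell$. Let $\widetilde\mu_{i,x}$ be the mean of the output, given the tables. The estimate $\widehat\mu_{i,x}$ is the average of $T$ independent outputs. (In \cite{MNS} the number of runs is specified only up to a constant factor, which can affect only the constant in Theorem~\ref{thm:main}.)

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

We prove three lemmas and then combine them. The first two use the notation of Appendix~\ref{app:estimator}. We start by showing that the simulation is exact when its tables are exact.

\begin{lemma}\label{lem:identify}
If $q_i>0$, then the simulation run with the true tables $\theta_j$ outputs $1$ with probability $\mu_{i,x}$.
\end{lemma}

\begin{proof}
In the equation defining $V_j$, substitute repeatedly for all nodes outside $\bR$. This gives $V_j=f_j(V_{<j},\xi_j)$, where $f_j$ reads only the parents of $V_j$ in $\mathcal{H}$ and a set $\xi_j$ of seeds. These are the seeds of $V_j$ and of the nodes outside $\bR$ with an outer path to $V_j$. Two distinct nodes therefore share a seed only if they are joined by a bi-directed edge of $\mathcal{H}$.

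For $\bv\in\{0,1\}^\ell$ let $E_j(\bv)$ be the event $f_j(\bv_{<j},\xi_j)=v_j$. Then $\{V_{\le j}=\bv_{\le j}\}=E_1(\bv)\cap\dots\cap E_j(\bv)$, and for $j<\ell$ this event has probability at least $q_i>0$ by \eqref{eq:prefix}. Let $C\subseteq\{V_1,\dots,V_j\}$ contain $V_j$ and have no bi-directed edge to the rest of $\{V_1,\dots,V_j\}$. The events belonging to $C$ and those belonging to the rest involve disjoint seeds, so
\begin{equation}\label{eq:cancel}
\PP(V_j=v_j\mid V_{<j}=\bv_{<j})=\PP\Big(E_j(\bv)\Bigm|\bigcap_{h<j,\ V_h\in C}E_h(\bv)\Big).
\end{equation}
Call this number $p_j(\bv)$. Taking $C=C_j$ shows that it depends on $\bv_{<j}$ only through $\bv_{\bZ_j}$. Hence $p_j(\bv)=\PP(V_j=v_j\mid\bZ_j=\bv_{\bZ_j})$, which is the probability given by the true table.

Next consider $V_j\in S$. Its observable parents lie in $\bR$, and its hidden parents are roots whose children all lie in $S$. Together with identifiability, this gives
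\begin{equation}\label{eq:closed}
\text{no bi-directed edge of $\mathcal{H}$ leaves $S$, and $f_j$ does not read $X$ when $V_j\in S$.}
\end{equation}
So in \eqref{eq:cancel} we may also take for $C$ the part of $\{V_1,\dots,V_j\}$ inside $S$ or the part outside $S$, whichever contains $V_j$. By the chain rule, the simulation produces $\bv$ with probability
\begin{align*}
\prod_{V_j\in S}p_j(\bv)\prod_{V_j\notin S}p_j(\bv^x)
&=\PP\Big(\bigcap_{V_j\in S}E_j(\bv)\Big)\,\PP\Big(\bigcap_{V_j\notin S}E_j(\bv^x)\Big)\\
&=\PP\big(f_j(\bv^x_{<j},\xi_j)=v_j\text{ for all }j\le\ell\big),
\end{align*}
where the second equality uses both parts of \eqref{eq:closed}. The last event says exactly that, under $do(X=x)$, each $V_j\ne X$ takes the value $v_j$, and that the discarded equation of $X$ (if $X$ is in the list) returns its coordinate of $\bv$. Summing over all $\bv$ with $v_\ell=1$ gives $\PP(Y=1\mid do(X=x))$.
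\end{proof}

The next lemma bounds the error caused by estimating the tables. The bound is in terms of the observed quantity $\widehat q_i$.

\begin{lemma}\label{lem:estimate}
Let $i\in[N]$ and $L\ge2$. With probability at least $1-2^{w_i+2}e^{-L}$, the following implication holds:
\[
n\widehat q_i\ge t\quad\Longrightarrow\quad|\widetilde\mu_{i,x}-\mu_{i,x}|\le\frac72\sqrt{\frac{L}{n\widehat q_i}}\quad\text{for both }x\in\{0,1\}.
\]
\end{lemma}

\begin{proof}
If $q_i=0$ then $\widehat q_i=0$ almost surely, so assume $q_i>0$. Fix $j$ and $\bz$, and condition on the values of $\bZ_j$ in all $n$ observations. In the $n_{j,\bz}$ observations with $\bZ_j=\bz$, the values of $V_j$ are then independent bits of mean $\theta_j(\bz)$. There are at most $\sum_{j\le\ell}2^{j-1}<2^{w+1}$ pairs $(j,\bz)$. By Lemma~\ref{lem:hoeffding} and a union bound, with probability at least $1-2^{w+2}e^{-L}$,
\[
\Big|\frac{s_{j,\bz}}{n_{j,\bz}}-\theta_j(\bz)\Big|\le\sqrt{\frac{L}{2n_{j,\bz}}}\qquad\text{whenever }n_{j,\bz}>0.
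\]
Suppose that this holds and that $n\widehat q_i\ge t$. By \eqref{eq:prefix}, $\bZ_j$ consists of at most $j-1$ nodes of $\bW$. So $\bz$ has at least $2^{w+1-j}$ extensions to $\bW$, each observed at least $n\widehat q_i$ times, and
\[
n_{j,\bz}\ge2^{w+1-j}\,n\widehat q_i\ge t.
\]
Thus the cutoff is never used, and $\widehat\theta_j(\bz)$ differs from $s_{j,\bz}/n_{j,\bz}$ by at most $1/(n_{j,\bz}+2)\le1/\sqrt{8n_{j,\bz}}$. Since $\sqrt{L/2}+1/\sqrt8\le\sqrt L$ for $L\ge2$, we get
\[
\delta_j:=\max_{\bz}|\widehat\theta_j(\bz)-\theta_j(\bz)|\le2^{-(w+1-j)/2}\sqrt{\frac{L}{n\widehat q_i}}.
\]
Now run the simulations with tables $\widehat\theta$ and $\theta$ side by side, drawing the $j$-th bit of both from the same uniform random number. The chance that they first disagree at step $j$ is at most $\delta_j$. By Lemma~\ref{lem:identify}, $|\widetilde\mu_{i,x}-\mu_{i,x}|\le\sum_{j\le\ell}\delta_j$. The claim follows because $\ell\le w+1$ and $\sum_{h\ge0}2^{-h/2}=2+\sqrt2<7/2$.
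\end{proof}

The last lemma shows that the algorithm rarely overestimates $m$ by much.

\begin{lemma}\label{lem:m}
$\PP(\widehat m>2m)\le mNe^{-T/(16m)}$.
\end{lemma}

\begin{proof}
Let $i\notin I_m$ and write $k=k_i$. Then $2^{w_i}\le1/q_i\le m$. Also $q_i^{k-1}\le2^{-k(k-1)}\le k^{-2}$, so $q_i\ge k^2q_i^k\ge k^2/m$. Apply Lemma~\ref{lem:chernoff} with $\eta=1/(2k)$ to each of the at most $m$ assignments to $\bW_i$. This gives
\[
\PP\Big(\widehat q_i<\Big(1-\frac1{2k}\Big)q_i\Big)\le me^{-nq_i/(8k^2)}\le me^{-T/(16m)}.
\]
Outside this event, Bernoulli's inequality gives $\widehat q_i^{\,k}\ge q_i^k/2\ge1/(2m)$. If that holds for all $i\notin I_m$, then at most $|I_m|\le m$ indices have $\widehat q_i^{\,k_i}<1/(2m)$, and so $\widehat m\le2m$. (When $2m>2N$, this conclusion is automatic.)
\end{proof}

We can now prove the theorem. Let $\Delta=\max_a\mu_a-\mu_{a_T}$. We claim that for every $L\ge2$, with $\epsilon=\sqrt{mL/T}$,
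\begin{equation}\label{eq:tail}
\PP(\Delta>20\epsilon)\le12mNe^{-L}.
\end{equation}
Since $\Delta\le1$, we may assume $20\epsilon<1$, that is, $T>400mL$. The estimate $\widehat\mu_0$ is an average of independent bits of mean $\mu_0$. Given the first $n$ rounds, each final estimate $\widehat\mu_{i,x}$ is also an average of a fixed number of independent bits. Their mean is $\mu_{i,x}$ if the arm is played, and $\widetilde\mu_{i,x}$ if it is not. Consider three bad events.
\begin{enumerate}
\item[a)] $\widehat m>2m$. By Lemma~\ref{lem:m}, this has probability at most $mNe^{-L}$.
\item[b)] The implication in Lemma~\ref{lem:estimate} fails for some $i$ with $2^{w_i}\le2m$. This has probability at most $8mNe^{-L}$.
\item[c)] Some final estimate averages at least $T/(16m)$ bits and misses their mean by more than $3\epsilon$. By Lemma~\ref{lem:hoeffding}, this has probability at most $2(2N+1)e^{-L}\le3mNe^{-L}$.
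\end{enumerate}
Suppose that none of them occurs. Then $|\mathcal{Q}|\le4m$, so $a_0$ and all arms of $\mathcal{Q}$ are played at least $\lfloor T/(8m)\rfloor\ge T/(16m)$ times, and their estimates err by at most $3\epsilon$. For $a_{i,x}\notin\mathcal{Q}$ we have
\[
2^{-w_i}\ge\widehat q_i\ge\widehat q_i^{\,k_i}\ge\frac1{\widehat m}\ge\frac1{2m}.
\]
Hence $2^{w_i}\le2m$ and $n\widehat q_i\ge T/(4m)\ge t$. As b) does not occur, $|\widetilde\mu_{i,x}-\mu_{i,x}|\le7\epsilon$, and as c) does not occur, $|\widehat\mu_{i,x}-\widetilde\mu_{i,x}|\le3\epsilon$. Every estimate therefore errs by at most $10\epsilon$, and so $\Delta\le20\epsilon$. This proves \eqref{eq:tail}.

Finally, let $L_0=\ln(12mN)\ge2$. By \eqref{eq:tail}, the variable $T\Delta^2/(400m)$ exceeds $L_0+s$ with probability at most $e^{-s}$, for every $s\ge0$. Its expectation is thus at most $L_0+1$, and $L_0+1\le2\ln(9N)$ because $m\le2N$. Hence
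\[
r(T)=\EE[\Delta]\le\sqrt{\EE[\Delta^2]}\le\sqrt{\frac{800\,m\ln(9N)}{T}}\le30\sqrt{\frac mT\ln(9N)}.
\]
This completes the proof of Theorem~\ref{thm:main}.\qed

\begin{remark}
For graphs without hidden nodes, a footnote in \cite{MNS} drops from $\bW_i$ the parents of $X_i$ that lie on no backdoor path (a path from $X_i$ to $Y$ whose first edge points into $X_i$). The proof covers this convention too. The presence of the parents in $\bW_i$ was used only for \eqref{eq:closed}, and here $S=\{X_i\}$. A bi-directed edge of $\mathcal{H}$ at $X_i$ would connect a dropped parent to $Y$ or to a retained parent, and hence to $Y$, without passing through $X_i$. The dropped parent would then lie on a backdoor path. So \eqref{eq:closed} still holds.
\end{remark}

\end{document}
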